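# Generalized Regression from Few Simulation Runs: Near-Minimax Designs for Law-Invariant Sublinear Errors and a Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual risk is attained by generalized regression of a loss $Y$ on a random vector $X$. We ask how many evaluations of $Y$ this takes when $X$ is known on $M$ equally likely scenarios, the model has $n$ coefficients, and nothing is assumed about $Y$. For every law-invariant, sublinear, sign-monotone measure of error, symmetric or not, we determine the worst-case cost of a constant-factor fit, up to changing $n$ by powers of $\log M$. One nonadaptive random design serves all such measures and comes arbitrarily close to twice the least error. For some of them, a smaller factor with high probability takes order $M$ evaluations. For law-invariant coherent regular risk measures, the cost is $n$ times the largest likelihood ratio that the risk envelope gives a scenario, up to logarithms and a normalizing constant, and capped at $M$. Without law invariance, we show that errors given by absolute norms have either polynomial or exponential cost in $n$.

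**Keywords:** residual risk, generalized regression, surrogate estimation, design of experiments, query complexity

## 1 Introduction

A surrogate is needed when a loss $Y$ is expensive to evaluate while a related random vector $X$, such as a simulation input or a low-fidelity output, is cheap. Rockafellar and Royset [17] showed how to tune the surrogate to a measure of risk $\mathcal R$. If $\mathcal E$ is a measure of error in the same risk quadrangle [18, 9], then the residual risk of $Y$ given $X$ is

$$\mathcal R(Y|X)=E[Y]+\min_{c_0,c}\ \mathcal E\big(Y-[c_0+\langle c,X\rangle]\big).$$

The minimizer gives both the best hedge and a risk-tuned surrogate. They proved consistency when $(Y,X)$ is replaced by approximations. That leaves open the question that decides whether a surrogate saves any work: how many simulation runs does a given attitude to risk require, and where should they be made?

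The answer is known for several symmetric errors. Least squares takes about $n$ runs [6, 5], as does least absolute deviation [4, 16]. The $\mathcal L^p$ norm takes about $n^{\max\{1,p/2\}}$ runs [14]. That paper also has upper bounds for classes of $M$-estimators. The $\mathcal L^1$ results apply to quantile regression at level $\alpha$, at a cost quadratic in $1/(1-\alpha)$. Another line of work compresses problems whose data are entirely known; see [3, 10], the survey [8], and [13, 20] for quantile regression and symmetric norms.

Two obstacles arise for general measures of error. First, an unevaluated scenario can carry an arbitrarily large loss. No sample therefore approximates the objective, and unless the error is additive over scenarios, the unseen loss changes the trade-offs among those that are seen. Second, in a risk-averse setting $\mathcal E(-W)$ can be far larger than $\mathcal E(W)$, and the usual triangle-inequality argument loses this ratio.

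We resolve the question for all law-invariant, sublinear, sign-monotone measures of error. The values of $\mathcal E$ on positive and negative indicator variables define a *cost function* $B(n)$. With $L=\log_2M$, we prove the following.

- A design computed from $X$ and the budget alone gives a fit within a factor $2+O(\eta)$ of optimal from $B(100\,nL^8\eta^{-6})$ runs. The measure of error may be chosen after the runs.
- For $CK^2L\le n\le M$ and the worst $X$, a factor $K$ takes at least a constant times $\min\{M,B(n/(CK^2L))\}$ runs. This holds even for adaptive procedures tailored to $\mathcal E$.
- The factor two is sharp for the class. For some measures with $B(n)\le4n$, any fixed smaller factor takes order $M$ runs if the failure probability is to be small.

For quantile regression the factor improves to $1+O(\eta)$, at a cost linear in $1/(1-\alpha)$. Asymmetry can also be very expensive. Up to logarithms, tuning to mean plus standard deviation takes $n$ runs, while tuning to mean plus upper semideviation takes $\min\{M,n\sqrt M\}$.

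These results concern finding a good fit. They do not estimate its error, which is impossible without assumptions on $Y$. We count only simulation runs and make no attempt to optimize logarithms, which are better in the specialized results cited above.

Several tools are borrowed. The design rests on a reweighting lemma of Cohen et al. [7]. The iterated covering argument follows [3, 10]. Setting aside scenarios that no reasonable fit can influence is an idea of [14], and repeated trimming is familiar from robust regression [19]. Nearly orthogonal vectors appear in the lower bounds of [14], and with a constant shift in an example on asymmetry in [10].

Section 2 defines the cost function. Section 3 constructs and analyzes the design, and Section 4 gives the two lower bounds. Section 5 treats residual risk. Section 6 drops law invariance.

## 2 Preliminaries and the Cost Function

We work with finitely valued random variables on an atomless probability space. The space is partitioned into $M\ge4$ *scenarios* of probability $1/M$, and $L:=\log_2M$. Both $Y$ and $X$ are constant on scenarios, and we identify such random variables with vectors in $\mathbb R^M$. The model space

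$$\mathcal Y(X):=\{c_0+\langle c,X\rangle\}$$

has dimension at most $n\le M$. The letter $C$ denotes absolute constants that may change from line to line.

A *procedure* knows $X$ and $\mathcal E$. It makes at most $N$ *runs*, possibly adaptively and at random, each revealing $Y$ in one scenario. It then returns $\hat Z\in\mathcal Y(X)$. We call $\hat Z$ *$K$-optimal* if

$$\mathcal E(Y-\hat Z)\le K\min_{Z\in\mathcal Y(X)}\mathcal E(Y-Z).$$

**2.1 Definition** (admissible measures of error) *A finite functional $\mathcal E$ is admissible if it is convex, positively homogeneous, law invariant, positive at every $W\ne0$, and sign-monotone. The last property means that $\mathcal E(\theta W)\le\mathcal E(W)$ for every random variable $\theta$ with values in $[0,1]$.*

For an event $A$ of probability $m$, let

$$\varphi_\pm(m):=\mathcal E(\pm1_A),\qquad \overline\varphi:=\max\{\varphi_+,\varphi_-\},\qquad \underline\varphi:=\min\{\varphi_+,\varphi_-\}.$$

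We extend these functions as constants beyond $m=1$.

**2.2 Lemma** (comparison of tails) *Each of the four functions is nondecreasing, subadditive, and satisfies $\varphi(\lambda m)\le\lambda\varphi(m)$ for $\lambda\ge1$. Moreover, if $\lambda\ge1$, $h\ge0$, and*

$$\mathbb P(\sigma V>s)\le\lambda\,\mathbb P(\sigma V'>s)+h(s)\quad\text{for all }s>0,\ \sigma=\pm1,$$

*then $\mathcal E(V)\le\lambda\mathcal E(V')+2\int_0^\infty\overline\varphi(h(s))\,ds$.*

**Proof.** First let $h=0$. By approximation from above, assume that $\lambda=a/a'$ with integers $a\ge a'$. Split each level set of $V$ into $a$ equally likely parts, numbered cyclically. Let $V_i$ equal $V$ on the $a'$ consecutive parts starting at $i$, and zero elsewhere. The average of the $V_i$ is $V/\lambda$. Both tails of $V_i$ are dominated by those of $V'$, so under the quantile coupling $V_i$ lies between $0$ and $V'$. Hence $\mathcal E(V_i)\le\mathcal E(V')$, and convexity gives $\mathcal E(V)\le\lambda\mathcal E(V')$.

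Applied to indicators, this shows that each $\varphi$ is nondecreasing and that $\varphi(m)/m$ is nonincreasing. Subadditivity follows.

For general $h$, take $U$ uniform on $(0,1)$ and realize $V$ as

$$\int_0^\infty\big(1\{U<\mathbb P(V>s)\}-1\{1-U<\mathbb P(-V>s)\}\big)\,ds.$$

Define $V''$ by the same formula, with each $\mathbb P(\sigma V>s)$ capped at $\lambda\mathbb P(\sigma V'>s)$. Then $\mathcal E(V'')\le\lambda\mathcal E(V')$. The difference $V-V''$ is the integral of a step function of $s$ whose values are differences of two indicators, each of probability at most $h(s)$. Sublinearity completes the proof. $\square$

**2.3 Definition** (cost function) *For real $t,n\ge1$, let*

$$\kappa(t):=\sup\Big\{\frac{m'}m\ \Big|\ \frac1M\le m\le m'\le1,\ \ \underline\varphi(m')\le t\,\overline\varphi(m)\Big\},\qquad B(n):=n\sup_{1\le t\le\sqrt n}\frac{\kappa(t)}{t^2}.$$

Thus $\kappa(t)$ says how widely an error can be spread at no extra cost, if its height is divided by $t$ and its sign may change. Note that $1\le\kappa\le M$ and that $B(\lambda n)\ge\lambda B(n)$ for $\lambda\ge1$.

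**Example 1: Three measures of error.** Direct substitution gives Table 1. The last column assumes that $M$ is at least $n^{p/2}$ or $1/(1-\alpha)$, as appropriate.

| $\mathcal E(W)$ | $\kappa(t)$ | $B(n)$ |
|---|---|---|
| $\mathcal L^p$ norm | $\min\{M,t^p\}$ | $n^{\max\{1,p/2\}}$ |
| $E[W^+]/(1-\alpha)-E[W]$, $\alpha\ge1/2$ | $\min\{M,t\alpha/(1-\alpha)\}$ | $n\alpha/(1-\alpha)$ |
| $\alpha$-superquantile of $\lvert W\rvert$ | $\min\{M,t/(1-\alpha)\}$ | $n/(1-\alpha)$ |

Table 1: Examples of cost functions

## 3 A Design for All Admissible Measures of Error

We first describe the runs and the fit. We then compare sampled and true errors, and derive the main guarantee.

### 3.1 Construction

We write $|\cdot|_2$ and $|\cdot|_\infty$ for the Euclidean and maximum norms of vectors. Two published facts are needed.

*Reweighting* [7, Lemma 1]. For a set $A$ of scenarios and $\tau>0$, there is $\omega\in[0,1]^A$, with at most $n/\tau$ entries different from one, such that the orthogonal projector onto

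$$F:=\{\omega Z\mid Z\in\mathcal Y(X)\}\subset\mathbb R^A$$

has diagonal entries at most $\tau$. In particular, $|U|_\infty^2\le\tau|U|_2^2$ on $F$.

*Covering* (the dual Sudakov inequality [15], applied to such an $F$). A Euclidean ball of radius $R$ in $F$ is covered by $\exp(CL\tau R^2/\rho^2)$ balls of radius $\rho$ in $|\cdot|_\infty$.

**The design.** Let $\nu:=\lfloor N/(L+1)\rfloor$, assumed to be at least two. Start with the set $A$ of all scenarios.

1. If $|A|\le\nu$, run every scenario in $A$, give each of these runs weight $1/M$, and stop.
2. Otherwise, reweight $A$ with $\tau=2n/|A|$, and call $G:=\{i\in A\mid\omega_i=1\}$ a *stratum*. Make $\nu$ runs, drawn independently and uniformly from $G$, each with weight $|G|/(M\nu)$. Replace $A$ by $A\setminus G$ and return to step 1.

Each pass at least halves $A$, so there are at most $L$ strata and $N$ runs. The weights form a probability measure $\hat{\mathbb P}$ on the runs. For each stratum we put $w:=|A|/(M\nu)$. This number exceeds $1/M$ and bounds the weight of a run.

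**The fit.** Fix $\eta\in(0,\eta_0]$, where $\eta_0$ is a small absolute constant, and let $b:=\lceil20L/\eta\rceil$. A *trimming set* $T$ consists of at most $2b$ runs from each stratum. Let $\hat{\mathcal E}_T(W)$ be the error, under $\hat{\mathbb P}$, of the variable that equals $W$ off $T$ and zero on $T$. Let $T(W)$ consist of the runs with the $b$ highest and the $b$ lowest values of $W$ in each stratum.

Starting from $T_0=\emptyset$, solve the convex problems

$$Z_l\in\operatorname*{argmin}_{Z\in\mathcal Y(X)}\hat{\mathcal E}_{T_l}(Y-Z),\qquad T_{l+1}:=T(Y-Z_l),$$

and return $\hat Z:=Z_{\lceil L\rceil+3}$.

### 3.2 Sampled and True Errors

We consider admissible measures of error that satisfy

$$B(100\,nL^8\eta^{-6})\le N.\tag{1}$$

With $\gamma:=\eta^3/L^3$, this implies

$$\nu>2L\,B(16n/\gamma^2).\tag{2}$$

Scale $\mathcal E$ so that $\underline\varphi(1/M)=1$. For integers $0\le i\le L$, let $\psi_i$ be the largest power of two not exceeding $\underline\varphi(2^i/M)$. We call $\psi$ the *profile* of $\mathcal E$. Since $\psi_0=1$ and $\psi_{i+1}/\psi_i\in\{1,2\}$, there are at most $M$ profiles.

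Let $|W|_{(k)}$ be the $k$th largest absolute entry of $W$, and define the symmetric gauge

$$[W]:=\max_i\ \psi_i\,|W|_{(2^i)}.$$

For $s>0$, it satisfies

$$|W|_\infty\le[W]\le2\mathcal E(W),\qquad s\,\underline\varphi\big(\mathbb P(|W|>s)\big)\le4[W],\qquad[W-W']\le2[W]+2[W'].\tag{3}$$

The bound by $2\mathcal E(W)$ holds because at least half of the $2^i$ largest absolute entries share a sign. The second relation follows by rounding the number of entries above $s$ down to a power of two. The third uses $|W-W'|_{(2k)}\le|W|_{(k)}+|W'|_{(k)}$.

The cost function enters through the following technical result.

**3.1 Lemma** *Suppose that (1) holds, and consider a stratum with its $A$, $\tau$, and $w$. If $U$ vanishes outside $A$, $|U|_\infty\le\rho$, and $e:=\tau|U|_2^2/\rho^2\ge1$, then*

$$\rho\,\overline\varphi(ew)\le4\gamma[U].$$

**Proof.** Let $a=|A|/M$, so that $E[U^2]=ea\rho^2/(2n)$. Let $H$ be the least integer with $4^H\ge4n$. Then $4^H<16n$ and $H\le2L$. We have

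$$E[U^2]\le a\rho^24^{-H}+4\rho^2\sum_{h=1}^H4^{-h}\,\mathbb P(|U|>2^{-h}\rho),$$

and the first term on the right is at most $E[U^2]/2$. Hence, for some $h\le H$,

$$m':=\mathbb P(|U|>2^{-h}\rho)\ge\frac{4^hea}{16nH}.$$

Put $m=ew=ea/\nu>1/M$ and $t=2^h/\gamma$. Since $1\le t^2\le16n/\gamma^2$, we have $B(16n/\gamma^2)\ge16n\kappa(t)/4^h$. By (2),

$$\frac{m'}m\ge\frac{4^h\nu}{16nH}>\kappa(t).$$

The definition of $\kappa$ therefore gives $t\overline\varphi(m)<\underline\varphi(m')$. By (3), $\rho\overline\varphi(m)\le\gamma2^{-h}\rho\,\underline\varphi(m')\le4\gamma[U]$. $\square$

**3.2 Proposition** (accuracy of the design) *Fix $Y$, a profile $\psi$, a radius $r>0$, and an element $W^\circ$ of*

$$\mathcal W:=\{W\in Y-\mathcal Y(X)\mid[W]\le r\}.$$

*There are a set $O$ of scenarios, empty if $W^\circ=0$, and an event of probability at least $1-M^{-7}$ with the following property. On that event, for every admissible $\mathcal E$ with profile $\psi$ that satisfies (1), all $W,W'\in\mathcal W$, and every trimming set $T$:*

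*(i) $|W-W'|\le\eta|W'|$ on $O$.*

*(ii) Each of $\mathcal E(W1_{O^c})$ and $\hat{\mathcal E}_T(W1_{O^c})$ is at most $1+C\eta$ times the other, plus $C\eta r$.*

*(iii) $\hat{\mathcal E}_{T(W')}(W)\le(1+C\eta)\mathcal E(W)+C\eta r$.*

**Proof.** *Nets.* Fix a stratum. Give the compact set $\mathcal W$ the pseudometric $|\omega(W-W')|_\infty$. Let $\rho_0$ be its diameter and $\rho_k=2^{-k}\rho_0$. Let $e_k$ be the larger of $1$ and the maximum of $\tau|\omega(W-W')|_2^2/\rho_k^2$ over pairs at distance at most $\rho_k$. If $\rho_0=0$, put $e_k=1$. In all cases, $1\le e_k\le2n$.

By (3), $[\omega(W-W')]\le4r$. For a pair attaining the diameter, the quantity $e$ in Lemma 3.1 is at least one. Hence $\rho_0\overline\varphi(w)\le16\gamma r$. Applying the lemma also to pairs attaining $e_k$, we obtain

$$\rho_k\overline\varphi(e_kw)\le16\gamma r\min\{1,\,2n2^{-k}\},\qquad\text{so}\qquad\sum_k\rho_k\overline\varphi(e_kw)\le CL\gamma r.\tag{4}$$

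Let $\mathcal N_0=\{W^\circ\}$. Given a $\rho_k$-net $\mathcal N_k\subset\mathcal W$, cover each of its balls at radius $\rho_k/4$ by the covering inequality, and move the centers into $\mathcal W$. This yields a $\rho_{k+1}$-net with $\ln|\mathcal N_{k+1}|\le\ln|\mathcal N_k|+CLe_k$. Consequently,

$$x_k:=\ln|\mathcal N_k|+k+10L\le CL\sum_{k'\le k}e_{k'}.\tag{5}$$

*The set $O$.* From each stratum, put into $O$ the scenarios with $|W^\circ|>(1+1/\eta)\rho_0$. Since $\omega=1$ on $G$, elements of $\mathcal W$ differ there by at most $\rho_0$. This gives (i). It also shows that $|W|\le\bar s:=2\rho_0/\eta$ on $G\setminus O$.

*The event.* For $V\in\mathcal N_k$, $\sigma=\pm1$, and $u\in\mathbb R$, consider the set $\{i\in G\mid\sigma V_i>u\}$ and its part outside $O$. Each $V$ produces at most $4|G|$ nonempty sets. By Bernstein's inequality, any one such set $S$ satisfies

$$|\hat{\mathbb P}(S)-\mathbb P(S)|\le\eta\,\mathbb P(S)+\frac{2x_k}\eta\cdot\frac{|G|}{M\nu}\tag{6}$$

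except with probability $2e^{-x_k}$. Over all strata, levels, and sets, the failure probability is at most $8M\sum_ke^{-k-10L}\le M^{-7}$. This event depends on $\mathcal E$ only through $\psi$. Assume from now on that it occurs.

*Levels $s\le\bar s$.* Let $k(s)$ be the least $k$ with $\rho_k\le\eta s$, and take $V\in\mathcal N_{k(s)}$ within $\rho_{k(s)}$ of $W$. On $G$,

$$\{\sigma W>s\}\subset\{\sigma V>(1-\eta)s\}\subset\{\sigma W>(1-2\eta)s\}.$$

For $\Gamma=G$ and for $\Gamma=G\setminus O$, (6) therefore gives

$$\mathbb P(\sigma W>s,\Gamma)\le(1+2\eta)\,\hat{\mathbb P}(\sigma W>(1-2\eta)s,\Gamma)+Cwx_{k(s)}/\eta.\tag{7}$$

The same holds with $\mathbb P$ and $\hat{\mathbb P}$ exchanged. Both inequalities survive the removal of the runs in $T$, because these have weight at most $2bw\le Cwx_0/\eta$ in the stratum.

The levels $s\le\bar s$ with $k(s)=k$ lie in $[\rho_k/\eta,2\rho_k/\eta]$. By Lemma 2.2, (5), and (4),

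$$\int_0^{\bar s}\overline\varphi\big(Cwx_{k(s)}/\eta\big)\,ds\le\frac{CL}{\eta^2}\sum_k\rho_k\sum_{k'\le k}\overline\varphi(e_{k'}w)\le\frac{CL^2\gamma r}{\eta^2}=\frac{C\eta r}L.\tag{8}$$

Now sum (7), with $\Gamma=G\setminus O$, over the at most $L$ strata. Levels above $\bar s$ contribute nothing, and $\hat{\mathbb P}=\mathbb P$ outside the strata. Lemma 2.2 and (8) give (ii).

*Levels $s>\bar s$.* Every run in $G$ with $\sigma W>s$ has $\sigma W'>s-\rho_0$. The number of such runs outside $T(W')$ is therefore at most

$$\big(\#\{\sigma W'>s-\rho_0\}-b\big)^+\le\big(\#\{\sigma W^\circ>s-2\rho_0\}-b\big)^+,$$

where $\#$ counts runs in $G$. Since $b\ge2x_0/\eta$, (6) bounds their weight by

$$(1+\eta)\,\mathbb P(\sigma W^\circ>s-2\rho_0,G)\le(1+\eta)\,\mathbb P(\sigma W>(1-2\eta)s,G).$$

For lower levels use the exchanged form of (7) with $\Gamma=G$. Lemma 2.2 and (8) then give (iii). $\square$

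### 3.3 Quality of the Fit

**3.3 Theorem** (universal design) *Let $X$, $Y$, $N$, and $\eta\in(0,\eta_0]$ be given. With probability at least $1-M^{-4}$, the following hold simultaneously for all admissible $\mathcal E$ with $B(100\,nL^8\eta^{-6})\le N$:*

*(i) The fit $\hat Z$ is $(2+C\eta)$-optimal.*

*(ii) If $\mathcal E(W)^p=aE[(W^+)^p]+a'E[(W^-)^p]$ with $a,a'>0$ and $p\ge1$, then $\hat Z$ is $(1+C_p\eta)$-optimal, where $C_p$ depends only on $p$.*

**Proof.** If $\nu\ge M$, every scenario is run and the fit is exact. Otherwise (2) gives $\kappa(1)<M$, so $\overline\varphi(1/M)<\underline\varphi(1)\le M$. Hence $\overline\varphi(1)\le M^2$ and

$$\mathcal E(W)\le2M^2[W].\tag{9}$$

Suppose first that $Y\in\mathcal Y(X)$. Apply Proposition 3.2 to every profile, with $r=1$ and $W^\circ=0$. By its part (ii), a residual with $\mathcal E(W)=1/2$ has $\hat{\mathcal E}_T(W)>0$. By homogeneity, so does every nonzero residual. Thus $\hat Z=Y$.

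Now let $Y\notin\mathcal Y(X)$. For each profile, let $W^\circ$ minimize $[\cdot]$ over $Y-\mathcal Y(X)$. Apply Proposition 3.2 with the radii $2^i[W^\circ]$, $0\le i\le3L+5$. There are at most $M^3$ applications, so all succeed with probability at least $1-M^{-4}$.

Fix $\mathcal E$, let $\varepsilon$ be an optimal residual, and put $\xi=\mathcal E(\varepsilon)$. Consider any residual $W$ with $f:=\mathcal E(W)\le4M\xi$. By (3) and (9), one of the radii lies in $[2f,4f)$, and the corresponding set $\mathcal W$ contains $W$ and $\varepsilon$.

Part (i) of the proposition gives $\mathcal E(W1_O)\le(1+\eta)\xi$. Add the bound on $\mathcal E(W1_{O^c})$ from part (ii), and move the term $C\eta f$ to the left. For every trimming set $T$, this yields

$$f\le(1+C\eta)\big(\xi+\hat{\mathcal E}_T(W)\big).\tag{10}$$

Part (iii) gives

$$\hat{\mathcal E}_{T(W)}(\varepsilon)\le(1+C\eta)\xi+C\eta f.\tag{11}$$

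Let $W_l=Y-Z_l$ and $f_l=\mathcal E(W_l)$. Since $\hat{\mathbb P}\le M\mathbb P$ on scenarios, Lemma 2.2 shows that

$$\hat{\mathcal E}_{T_l}(W_l)\le\hat{\mathcal E}_{T_l}(\varepsilon)\le M\xi.$$

If $f_l\ge4M\xi$, some $W$ on the segment from $\varepsilon$ to $W_l$ has $\mathcal E(W)=4M\xi$. By convexity it also has $\hat{\mathcal E}_{T_l}(W)\le M\xi$, which contradicts (10). Hence $f_l<4M\xi$ for all $l$.

Apply (10) to $W_{l+1}$, then the optimality of $Z_{l+1}$, and then (11) to $W_l$. The result is

$$f_{l+1}\le(2+C\eta)\xi+C\eta f_l.$$

For small $\eta_0$, this gives $f_l\le6\xi$ once $l\ge L+2$. One more step proves (i).

For (ii), let $W$ be the final residual and $T$ the trimming set used to compute it. Take a radius in $[12\xi,24\xi)$, so that $\mathcal W$ contains $\varepsilon$ and the last two residuals. We have $\hat{\mathcal E}_T(W)\le\hat{\mathcal E}_T(\varepsilon)\le C\xi$ and $\hat{\mathcal E}_T(W1_O)\ge(1-\eta)\hat{\mathcal E}_T(\varepsilon1_O)$. Since $\mathcal E^p$ is additive over disjoint supports,

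$$\hat{\mathcal E}_T(W1_{O^c})^p\le\hat{\mathcal E}_T(\varepsilon1_{O^c})^p+C_p\eta\xi^p.$$

By Proposition 3.2(ii), the same holds for $\mathcal E$ with a larger $C_p$. Adding $\mathcal E(W1_O)^p\le(1+\eta)^p\mathcal E(\varepsilon1_O)^p$ completes the proof. $\square$

## 4 Lower Bounds

### 4.1 Necessity of the Cost Function

We use a standard consequence of Hoeffding's inequality for random sign vectors. If $d\ge4\beta^{-2}\ln k$, then $\mathbb R^d$ contains $k$ unit vectors whose pairwise inner products lie in $[-\beta,\beta]$.

**4.1 Theorem** (necessary number of runs) *There is an absolute constant $C$ with the following property. Let $\mathcal E$ be admissible, $K\ge1$, and $CK^2L\le n\le M$. For some $X$ with $\dim\mathcal Y(X)\le n$, every procedure that is $K$-optimal with probability at least $1/2$ for each $Y$ has*

$$N\ge C^{-1}\min\big\{M,\ B\big(n/(CK^2L)\big)\big\}.$$

**Proof.** *Parameters.* Let $n'=n/(CK^2L)$. Choose $1\le t\le\sqrt{n'}$ and $1/M\le m\le m'\le1$ such that

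$$\underline\varphi(m')\le t\overline\varphi(m),\qquad n'm'/(mt^2)\ge B(n')/2.$$

Put $k=\lfloor m'/m\rfloor$, $\beta=1/(20000Kt)$, $d=\lceil4L/\beta^2\rceil$, and $P=\lfloor(n-1)/(d+1)\rfloor$. For large $C$, we have $P\ge n'/t^2\ge1$. With $\mu=\lfloor mM\rfloor$, define positive integers $g,h,\ell$ as follows.

- If $\mu\ge P$, let $g=P$, $h=1$, and $\ell=\lfloor\mu/P\rfloor$.
- If $\mu<P$, let $g=\mu$, $h=\lfloor\min\{P/\mu,\,M/(\mu k)\}\rfloor$, and $\ell=1$.

In both cases, $gh\le P$, $ghk\ell\le M$, and

$$\frac m4\le\frac{g\ell}M,\qquad\frac{m'}8\le\frac{gk\ell}M\le m',\qquad\Theta:=ghk\ge\frac18\min\{M,B(n')\}.$$

It suffices to find an $X$ that forces $N\ge\Theta/300$.

If $hk<300$, then $\Theta/300<n$. Let $\mathcal Y(X)$ consist of the vectors that are constant on each of $n$ cells, and give $Y$ independent uniform values on the cells. A $K$-optimal fit must equal $Y$, which takes $n$ runs. Assume from now on that $hk\ge300$.

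*The instance.* Form $g$ disjoint *groups* of scenarios. Each group consists of $h$ *copies*, each copy of $k$ *blocks*, and each block of $\ell$ scenarios. There are $\Theta$ blocks in all. Take unit vectors $v_1,\dots,v_k\in\mathbb R^d$ with pairwise inner products in $[-\beta,\beta]$. Give each copy its own $d+1$ components of $X$, equal to $(1,v_u)$ on its $u$th block and zero outside the copy. Then $\dim\mathcal Y(X)\le n$.

Choose signs with $\varphi_\sigma(m)=\overline\varphi(m)$ and $\varphi_{\sigma'}(m')=\underline\varphi(m')$. Mark one block in each group, independently and uniformly. Let $Y=\sigma$ on marked blocks and $Y=0$ elsewhere.

Put $\zeta=-\sigma\sigma'$. On a copy whose block $u$ is marked, fit the value

$$\sigma\,\frac{\langle v_u,v_{u'}\rangle+\zeta\beta}{1+\zeta\beta}$$

on block $u'$. Fit zero elsewhere. The residual vanishes on the marked blocks. On the rest of these $g$ copies it lies between $0$ and $4\beta\sigma'$. The least error is therefore at most

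$$4\beta\,\underline\varphi(m')\le\frac{\min\{\underline\varphi(m'),\overline\varphi(m)\}}{5000K}.\tag{12}$$

*A good fit locates the marks.* Say that $\hat Z$ *claims* a block if $\sigma\hat Z\ge1/2$ there. If it claims at least $gk/300$ unmarked blocks, its error is at least $\underline\varphi(m')/4800$. If it leaves at least $g/2$ marked blocks unclaimed, its error is at least $\overline\varphi(m)/16$. By (12), a $K$-optimal fit does neither. It thus claims more than $g/2$ marked blocks, and at most $gk/300+g\le2\Theta/300$ blocks altogether.

*The marks cannot be located.* Suppose that $N\le\Theta/300$. Extend the procedure by one run in each claimed block, provided there are at most $2\Theta/300$ of them. It then makes at most $\Theta/100$ runs, so at most $g/10$ groups receive more than $hk/10$ runs.

Condition on the internal randomness and on the marks outside a given group. Until its mark is hit, the runs in that group follow a fixed sequence. The first $hk/10$ of them therefore hit the mark with probability at most $1/10$.

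The expected number of marks hit is thus at most $g/5$, and more than $g/2$ are hit with probability at most $2/5$. Hence the procedure succeeds with probability at most $2/5$ for some $Y$. $\square$

### 4.2 Sharpness of the Factor Two

The term $\xi$ in (10) pays for scenarios that the runs may miss. It cannot be reduced in general.

**4.2 Theorem** (threshold at two) *For every $\delta\in(0,1)$ there are $n$, $M_0$, and $a>0$ with the following property. For every $M\ge M_0$, there are an admissible $\mathcal E$ with $B(x)\le4x$ for all $x\ge1$, and an $X$ with $\dim\mathcal Y(X)=n$, such that every procedure with $N\le aM$ fails, for some $Y$, to be $(2-\delta)$-optimal with probability at least $\delta/12$.*

**Proof.** Take integers $n\ge8/\delta$ and $1/\theta\ge40/\delta$, and let $M\ge\theta^{-4n}$. Put $m_k=\theta^{-2(2n-k)}/M$ for $k=1,\dots,2n$. Then $m_1\le\theta^2$ and $m_{k+1}=\theta^2m_k$. Define

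$$\|W\|_{(m)}:=m^{-1/2}\max_{\mathbb P(A)\le m}E[|W|1_A]$$

and

$$\mathcal E(W):=\max\Big\{\sup_{0<m\le1}\|W\|_{(m)},\ \ \max_{j\le n}\big(\|W\|_{(m_j)}+\|W\|_{(m_{n+j})}\big)\Big\}.$$

This measure is admissible, and $\sqrt m\le\varphi_\pm(m)\le2\sqrt m$. Hence $\kappa(t)\le4t^2$ and $B(x)\le4x$.

Let $e_k$ denote $m_k^{-1/2}$ times the indicator of a set of scenarios of probability $m_k$, the sets being disjoint. Then $\|e_k\|_{(m)}^2=\min\{m/m_k,m_k/m\}$. If $W=\sum_kx_ke_k$ with all $|x_k|\le1$, summing geometric series gives

$$\|W\|_{(m)}\le1+4\theta,\qquad\|W\|_{(m_k)}\le|x_k|+4\theta.\tag{13}$$

Fix $e_1,\dots,e_n$. Let $\mathcal Y(X)$ consist of the vectors $c_0+\sum_{k=1}^nc_ke_k$ with $\sum_{k=1}^nc_k=0$. Draw $j\le n$ uniformly, place the support of $e_{n+j}$ uniformly among the remaining scenarios, and set

$$Y=(1-1/n)\sum_{k=1}^ne_k+e_{n+j}.$$

One fit leaves the residual $\sum_{k\le n,\,k\ne j}e_k+e_{n+j}$. By (13), the least error is at most $1+8\theta$.

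For an arbitrary fit, write its residual on the support of $e_k$, $k\le n$, as $x_ke_k$. The numbers $x_k$ depend only on the fit. Suppose that the fit is $(2-\delta)$-optimal, so that its error is at most $2-\delta+16\theta\le2$. The residual equals $-c_0$ on at least half of the scenarios, whence $|c_0|\le4$. Its coefficient on $e_{n+j}$ is then at least $1-4\theta$. It follows that

$$\max_kx_k\le2,\qquad\sum_{k=1}^nx_k\ge n-1-8\theta\ge n-2,\qquad x_j\le1-\delta+20\theta\le1-\delta/2.$$

The first two inequalities force $x_k>1-\delta/2$ for at least $n\delta/6$ indices. Consequently, any fixed fit fails for at least a fraction $\delta/6$ of the values of $j$.

Run the procedure on $Y-e_{n+j}$, which does not depend on $j$ or on the location of $e_{n+j}$. Its output is the same as for $Y$ unless a run meets the support of $e_{n+j}$. That has probability at most $2N\theta^{-2n}/M$, which is at most $\delta/12$ for $a=\delta\theta^{2n}/24$. $\square$

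## 5 Residual Risk

Let $\mathcal R$ be a law-invariant, positively homogeneous, regular measure of risk in the sense of [17], finite on finitely valued variables. Let $\mathcal D=\mathcal R-E[\cdot]$. By [17, Theorem 3.4],

$$\mathcal R(Y|X)-E[Y]=\min_c\mathcal D(Y-\langle c,X\rangle).$$

We call $\hat c$ a *$K$-optimal hedge* if $\mathcal D(Y-\langle\hat c,X\rangle)$ is at most $K$ times this minimum. With such a slope, the error term in the surrogate bound of [17, Corollary 4.2] grows by at most the factor $K$.

A measure of error corresponding to $\mathcal R$ need not be sign-monotone. We therefore use

$$\mathcal E_{\mathcal R}(W):=\sup_{0\le V\le W^+}\mathcal D(V)+\sup_{0\le V\le W^-}\mathcal D(-V).$$

**5.1 Theorem** (cost of residual risk) *For $\mathcal R$ as above, $\mathcal E_{\mathcal R}$ is admissible. Let $B$ be its cost function.*

*(i) If $N\ge B(CnL^8)$, the slope of the fit in Section 3 for $\mathcal E_{\mathcal R}$, with $\eta$ a small absolute constant, is a $9$-optimal hedge with probability at least $1-M^{-4}$.*

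*(ii) Let $K\ge1$ and $CK^2L\le n\le M$. For some $X$ with $\dim\mathcal Y(X)\le n$, every procedure that finds a $K$-optimal hedge with probability at least $2/3$ for each $Y$ has*

$$N+31\ge C^{-1}\min\{M,B(n/(CK^2L))\}.$$

*(iii) Suppose that $\mathcal R$ is also monotonic. Let $q=M\mathcal R(1_A)$ with $\mathbb P(A)=1/M$, and $d=\mathcal D(1_H)$ with $\mathbb P(H)=1/2$. Then*

$$nq/2\le B(n)\le2nq/d.$$

**Proof.** Let $J_V(u)$ be the integral of the quantile function of $V$ over $[1-u,1]$, and let $I_V(u)=J_V(u)-uE[V]\ge0$. The inequality $I_V\le I_{V'}$ says that $V-E[V]$ precedes $V'-E[V']$ in convex order. Closed convex law-invariant functionals are monotone in that order [1], so it implies $\mathcal D(\pm V)\le\mathcal D(\pm V')$. We draw two consequences.

First, $I$ is additive over the comonotone decomposition $W-c_0=(W-c_0)^+-(W-c_0)^-$. Hence

$$\mathcal D\big((W-c_0)^+\big)\le\mathcal D(W),\qquad\mathcal D\big(-(W-c_0)^-\big)\le\mathcal D(W).\tag{14}$$

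Second, if $0\le V\le U$ and $\mathbb P(U>0)\le1-\beta$ with $\beta\in(0,1)$, then

$$\mathcal D(\pm V)\le\mathcal D(\pm U)/\beta.\tag{15}$$

Indeed, for $u\ge1-\beta$ we have $I_V(u)=(1-u)E[V]\le I_U(u)$. For smaller $u$ we have $uE[U]\le(1-\beta)J_U(u)$, so that $I_U(u)\ge\beta J_U(u)\ge\beta I_V(u)$.

Splitting the space into halves and applying (15) shows that $\mathcal E_{\mathcal R}$ is finite. It is subadditive because any $0\le V\le(W+W')^+$ is a sum of nonnegative parts below $W^+$ and $W'^+$. The other requirements of Definition 2.1 are immediate.

By subadditivity of $\mathcal D$, we have $\mathcal D(W)\le\mathcal E_{\mathcal R}(W-c_0)$ for every $c_0$. By (14) and (15),

$$\mathcal E_{\mathcal R}(W-c_0)\le2\mathcal D(W)/\beta\quad\text{if }\ \max\{\mathbb P(W>c_0),\mathbb P(W<c_0)\}\le1-\beta.\tag{16}$$

Taking a median in (16) shows that the least $\mathcal E_{\mathcal R}$-error is at most four times the least deviation. Part (i) now follows from Theorem 3.3 with $2+C\eta\le9/4$.

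For (ii), start from a $K$-optimal hedge. Make 31 further uniform runs, and use the median of their residuals as the intercept. By Hoeffding's inequality, (16) applies with $\beta=1/4$ with probability above $0.95$. The resulting fit is $8K$-optimal for $\mathcal E_{\mathcal R}$ with overall probability above $1/2$, so Theorem 4.1 applies.

For (iii), monotonicity gives $1\le q\le M$ and $\varphi_-(m)\le m$. By (15),

$$q-1\le M\varphi_+(1/M)\le2(q-1).$$

Also $\varphi_\pm(1)\ge d$. Lemma 2.2 then yields $dm\le\underline\varphi(m)\le m$ and $\overline\varphi(m)\le2qm$ on $[1/M,1]$. Hence $\kappa(t)\le2qt/d$, which gives the upper bound. If $q\ge2$, the choice $m=1/M$, $m'=(q-1)/M$ gives $\kappa(1)\ge q/2$. If $q<2$, this inequality is trivial. $\square$

By duality, $q$ is the largest factor by which the risk envelope can inflate the probability of one scenario.

**Example 2: Superquantiles.** Let $\alpha\ge1/2$ and $M(1-\alpha)\ge1$. For the superquantile/CVaR, $d=1/2$ and $q=1/(1-\alpha)$. Theorem 3.3(ii), applied to the quantile error, improves the factor nine to $1+C\eta$. For the second-order superquantile, $d=1/2$ and

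$$q=\frac{1+\ln(M(1-\alpha))}{1-\alpha}.$$

In both cases the worst-case cost of a $9$-optimal hedge is $\min\{M,n/(1-\alpha)\}$, up to powers of $L$.

**Example 3: The price of one-sidedness.** For mean plus standard deviation, the corresponding error is the $\mathcal L^2$ norm, and $B(n)=n$. For mean plus upper semideviation,

$$\mathcal R(Y)=E[Y]+\|(Y-E[Y])^+\|_2,$$

we find $d=2^{-3/2}$ and $q=1+(1-1/M)\sqrt M$. Up to powers of $L$, the worst-case cost is $\min\{M,n\sqrt M\}$. Ignoring favorable deviations thus makes the number of runs grow polynomially with the number of scenarios.

## 6 Beyond Law Invariance

Without law invariance, a weighted sample has no natural error value. A coarser classification is still possible for symmetric errors. The proof combines a minimax form of sensitivity sampling [11] with estimation by tests in the spirit of [2].

Let $\mathcal E=\|\cdot\|$ be an *absolute norm* on $\mathbb R^M$, meaning that $|V|\le|W|$ implies $\|V\|\le\|W\|$. Let $\chi$ be the largest number of disjointly supported vectors, each of norm at least one, whose sum has norm at most two.

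**6.1 Theorem** (polynomial or exponential cost) *For an absolute norm, the following hold.*

*(i) Let $k=2(\chi+1)^{\lceil\log_2(2n)\rceil}$. For every $X$ with $\dim\mathcal Y(X)\le n$, some nonadaptive procedure with $N\le Cnk\ln k$ is $257$-optimal with probability at least $2/3$ for each $Y$.*

*(ii) For $n\ge2$ and $K\ge1$, there is such an $X$ for which $K$-optimality with probability at least $2/3$ for each $Y$ requires*

$$N\ge\tfrac13\min\big\{\chi,\lfloor e^{(n-1)/(64K^2)}\rfloor\big\}.$$

For a family of absolute norms indexed by $M$, the cost is therefore polynomial in $n$, uniformly in $M$, if $\chi$ is bounded. Otherwise its supremum over $M$ is at least exponential in $n$.

**Proof.** *The design.* We claim that some probability vector $p$ satisfies

$$\|(1-\theta)D\|+k\langle\theta,p\rangle\ge1/8\tag{17}$$

for all unit vectors $D\in\mathcal Y(X)$ and all $\theta\in[0,1]^M$. If not, the minimax theorem provides a random pair $(D,\theta)$ with

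$$E\|(1-\theta)D\|+k\max_iE[\theta_i]\le1/8.$$

Take $k$ independent copies $(D^j,\theta^j)$. Let copy $j$ select scenario $i$ with probability $\theta_i^j$, independently. Let $f_j$ be the restriction of $D^j$ to the scenarios selected by copy $j$ alone. Given $(D^j,\theta^j)$, scenario $i$ is retained with probability at least $7\theta_i^j/8$. Jensen's inequality therefore gives $E\|f_j\|\ge(7/8)^2>3/4$.

Since $\|f_j\|\le1$, in some outcome at least $k/2$ of these disjointly supported vectors have norm at least $1/2$. By induction on $s\ge1$, any $(\chi+1)^s$ disjointly supported vectors of norm at least one have a sum of norm above $2^s$. Hence $\|\sum_jf_j\|>n$.

On the other hand, $\mathcal Y(X)$ has an Auerbach basis $\{z_l\}$, that is, a basis of unit vectors in which every unit vector has coefficients in $[-1,1]$. Then $|\sum_jf_j|\le\sum_l|z_l|$, which has norm at most $n$. This contradiction proves (17).

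Write the norm in (17) by duality and exchange minimum and maximum. For each unit vector $D\in\mathcal Y(X)$, we obtain $g\ge0$ of dual norm at most one such that the measure

$$\mu_D(i):=\min\{g_i|D_i|,\ kp_i\}$$

has total mass in $[1/8,1]$. For every $V$ and $r>0$, it satisfies

$$\mu_D(|V|>r|D|)\le\|V\|/r.\tag{18}$$

*The estimates.* Let $D$ range over a $1/64$-net of the unit sphere of $\mathcal Y(X)$, with at most $129^n$ elements. Draw $N$ scenarios $i$ from $p$, each with an independent uniform $u\in[0,1]$. Let $\hat\mu_D(S)$ be $k$ times the frequency of the event $\{i\in S,\ u\le\mu_D(i)/(kp_i)\}$. This event has probability $\mu_D(S)/k\le1/k$.

For fixed $D$, the sets $S=\{|Y-Z|>r|D|\}$, with $Z\in\mathcal Y(X)$ and $r\ge0$, form a class of VC dimension at most $Cn$. By [12], in a class of VC dimension $v$, a sample of size $Ck(v\ln k+x)$ estimates all probabilities not exceeding $1/k$ to within $1/(64k)$, except with probability $e^{-x}$. Hence $N=Cnk\ln k$ ensures, with probability at least $2/3$, that $|\hat\mu_D(S)-\mu_D(S)|\le1/64$ for all these $D$ and $S$.

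*The fit.* Return a $\hat Z$ that minimizes $r\ge0$ subject to

$$\hat\mu_D(|Y-\hat Z|>r|D|)\le1/32\quad\text{for all }D\text{ in the net}.$$

The minimum is attained because the feasible set is a finite union of polyhedra. Let $Z^*$ be an optimal fit, with error $\xi$. By (18), the pair $(Z^*,64\xi)$ is feasible.

Suppose that $\rho:=\|\hat Z-Z^*\|>0$. Write $\hat Z-Z^*=\rho(D+V)$, with $D$ in the net and $\|V\|\le1/64$. The sets

$$\{|Y-\hat Z|>64\xi|D|\},\qquad\{|Y-Z^*|>64\xi|D|\},\qquad\{|V|>|D|/2\}$$

have $\mu_D$-mass at most $3/64$, $1/64$, and $2/64$. Some scenario with $D_i\ne0$ avoids all three, and there $\rho/2\le128\xi$. Thus $\|Y-\hat Z\|\le257\xi$, which proves (i).

For (ii), let $h$ be the stated minimum. Take disjointly supported $f_1,\dots,f_h$ as in the definition of $\chi$. Take unit vectors $v_j\in\mathbb R^{n-1}$ with pairwise inner products at most $1/(4K)$ in absolute value, and let $X=\sum_jf_jv_j$.

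For $Y=f_j$, the fit $\langle v_j,X\rangle$ has error at most $1/(2K)$, so the output zero is not $K$-optimal. For $Y=0$, the output must be zero with probability at least $2/3$. When $j$ is uniform, the runs for $Y=0$ meet the support of $f_j$ with probability at most $N/h$. The average failure probability for $Y=f_j$ is thus at least $2/3-N/h$, and $N\ge h/3$ follows. $\square$
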